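# Universal Parallel Scheduling under a Common Concave Speedup Function: The Optimal Factor Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider parallelizable jobs of known sizes that are all present at time zero and share a fixed, divisible resource. With linear speedup, SRPT is optimal for mean completion time, makespan and every percentile at once. With concave speedup, the optimal policies heSRPT and SmartFill are tuned to one weighted sum, and can lose an unbounded factor on another. We ask how well one schedule can serve all these objectives.

For every concave speedup function common to the jobs, we prove that one schedule completes $k$ jobs within **twice** the earliest possible time, for all $k$ simultaneously. The factor 2 is optimal, even for equal jobs with speedup $\sqrt\theta$. The classical doubling method gives $e$, and we show that general rate constraints allow nothing better.

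The result follows from a deadline theorem that also covers job-dependent concave speedups. If each prefix of the jobs, on its own, can be finished by its last deadline, then with $\kappa$ times the resource all deadlines can be met up to a factor $1+1/\kappa$. This is tight for every $\kappa>0$. For the speedup $\theta^p$, the optimal factor is $p^{-p}(1-p)^{-(1-p)}$. It drops to exactly $p^{-p}\le e^{1/e}$ if only weighted sums that favor small jobs are considered.

## 1 Introduction

A computing cluster is usually judged by several metrics. Interactive users wait for the first results, service agreements specify percentiles, and the operator wants the whole batch to end early. If service rates are linear in the allocated resource, these goals do not conflict. SRPT has completed as many jobs as any other policy at every moment [3], so the scheduler does not need to know the metric.

Concave speedup functions change this. Berg, Vesilo and Harchol-Balter [2] derived the optimal policy, heSRPT, for $s(\theta)=\theta^p$ and a given weighted sum of completion times that favors small jobs. Li, Ju, Eryilmaz and Shroff [1] extended this to general concave $s$ with SmartFill. Both policies take the weights as input, and the choice matters.

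For example, take $M$ unit jobs, one unit of resource and $s(\theta)=\sqrt\theta$. The optimal policy for mean completion time starts by giving every job less than $2/M$. It completes nothing before time $\sqrt{M/2}$, although one job could be done at time 1. Serving the jobs one by one removes this delay, but raises the makespan from the optimal $\sqrt M$ to $M$.

We therefore ask: *how much of SRPT's simultaneous optimality survives under a concave speedup function?*

We know of no earlier treatment of this question in this model. Stein and Wein [5] showed, in great generality, that makespan and one weighted sum can both be approximated within a factor 2. Coordinate-wise approximation of sorted vectors was studied by Kumar and Kleinberg [6], and simultaneous approximation of machine loads in [7, 8]. Recently, Jäger, Lindermayr and Zondervan [4] proved that Proportional Fairness is 2-competitive for weighted completion time on a class of rate regions that includes polymatroids and concave speedups. That policy also depends on the weights.

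The best bound we can extract from earlier techniques comes from scheduling in geometrically growing batches [9, 10]. This gives a factor 4, or $e$ with a randomly shifted grid. Section 7 gives a deterministic form of the bound $e$.

In this paper we determine the exact answer. Throughout, all jobs are present at time zero, their sizes are known, the budget is constant, and reallocation is free.

First, we prove a *Prefix Theorem* for job-dependent concave speedups (Theorem 5). Suppose that, for each deadline, the jobs due by then can all be finished by then if nothing else is required. Then one schedule with $\kappa$ times the budget meets all deadlines up to a factor $1+1/\kappa$. For sequential jobs, such a bound follows from Graham's list scheduling argument [11]. That argument relies on each job consuming a fixed amount of processor time, whereas here the consumption depends on how fast the job runs. Our proof combines a duality statement, the *Falling Price Rule*, with a new construction, the *Pace Stack*.

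Second, for a common speedup function, we obtain one schedule that is within a factor 2 of optimal for every percentile, every $\ell_r$ norm, and every weighted sum treated in [1, 2] (Corollary 6). Linear programming computes it to any desired accuracy (Proposition 8).

Third, we show that the entire curve $1+1/\kappa$ is tight, with $\theta^{1/(1+\kappa)}$ as a worst case (Theorem 10). For each power law we also find the exact factor for the weighted sums alone (Theorem 11). For those sums and general concave $s$, we only locate the worst-case factor in $[e^{1/e},2]$.

Finally, we show that the Prefix Theorem fails for polymatroid rate regions, where the exact constant is $e$ (Proposition 12). Thus the factor 2 cannot be derived from convexity alone, or from the submodularity used in [4].

## 2 System Model and Problem Statement

There are $M$ jobs with sizes $x_i>0$. Job $i$ has a speedup function $s_i:[0,\infty)\to[0,\infty)$ that is continuous, concave and nondecreasing, with $s_i(0)=0$ and $s_i(\theta)>0$ for $\theta>0$. The system budget is $B>0$. A function given only on $[0,B]$, as in [1], is extended by a constant.

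A *schedule with budget $b$* consists of measurable allocations $\theta_i(t)\ge0$ with $\sum_i\theta_i(t)\le b$. The budget is $B$ unless stated otherwise. The completion time $T_i$ is the first $T$ with $\int_0^T s_i(\theta_i(t))\,dt\ge x_i$. We write $T_{(1)}\le\dots\le T_{(M)}$ for the sorted completion times.

We often replace the allocations on an interval by their averages. This *averaging* respects the budget. By Jensen's inequality, it does not reduce the service that any job receives in the interval.

A job runs at *pace* $v$ if it completes a fraction $v$ of its size per unit time. The resource needed for pace $v$ is

$$R_i(v)=\min\{\theta\ge0: s_i(\theta)\ge x_iv\},$$

with $\min\emptyset=\infty$. Each $R_i$ is nondecreasing.

**Proposition 1.** *A set $S$ of jobs can be completed by time $D>0$ if and only if $\sum_{i\in S}R_i(1/D)\le B$.*

*Proof.* By averaging, it suffices to consider allocations that are constant on $[0,D]$. ∎

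**Definition 1.** Deadlines $0<d_1\le\dots\le d_M$ are *prefix-feasible* if, for every $k$, some schedule completes all of the jobs $1,\dots,k$ by time $d_k$.

The schedule for prefix $k$ may ignore the earlier deadlines. By Proposition 1 and the monotonicity of $R_i$, prefix-feasible deadlines satisfy

$$\sum_{i:\,d_i\le 1/v}R_i(v)\le B\qquad\text{for every } v>0. \tag{1}$$

When the jobs have a *common* speedup function $s$, we index them so that $x_1\le\dots\le x_M$. This reverses the indexing of [1, 2]. Let $\tau_k$ be the earliest time by which any schedule can complete $k$ jobs. Since $R_1\le\dots\le R_M$, it is attained by the jobs $1,\dots,k$, and

$$\frac1{\tau_k}=\max\Big\{\min_{i\le k}\frac{s(\theta_i)}{x_i}:\ \theta\ge0,\ \sum_{i\le k}\theta_i\le B\Big\}. \tag{2}$$

In particular, $\tau_1,\dots,\tau_M$ are prefix-feasible.

**Definition 2.** A schedule is *$\rho$-universal* if $T_k\le\rho\tau_k$ for every $k$.

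Weights are *agreeable* if $w_1\ge\dots\ge w_M\ge0$. This is the ordering required in [1, 2], and it covers mean completion time and mean slowdown.

**Proposition 2.** *Under a common speedup function, a $\rho$-universal schedule is within a factor $\rho$ of optimal for:*

1. *every symmetric, nondecreasing objective $f(T_1,\dots,T_M)$ that is positively homogeneous of degree one;*
2. *$\sum_i w_iT_i$ and $\max_i w_iT_i$, for all agreeable weights.*

*Proof.* Let $T'$ be the completion times of any schedule. Then $T_k\le\rho\tau_k\le\rho T'_{(k)}$, which gives part 1. The rearrangement inequality gives $\sum_k w_kT'_{(k)}\le\sum_k w_kT'_k$. Finally, some $i\le k$ has $T'_i\ge T'_{(k)}$, so $w_kT'_{(k)}\le\max_i w_iT'_i$. ∎

Our problem is to find the least $\rho$ for which a $\rho$-universal schedule always exists. Sections 3 and 4 develop the two tools, and Section 5 combines them. Section 6 gives matching lower bounds.

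## 3 Falling Price Rule

This section shows that the infeasibility of a set of deadlines is always certified by a resource price that falls over time.

**Theorem 3 (Falling Price Rule).** *Let $b>0$ and $0<D_1\le\dots\le D_M$. Suppose no schedule with budget $b$ completes every job $i$ by $D_i$. Then there is a nonincreasing step function $\lambda:[0,D_M)\to(0,\infty)$ such that*

$$\sum_{i=1}^M\int_0^{D_i}\lambda(t)\theta_i(t)\,dt>b\int_0^{D_M}\lambda(t)\,dt \tag{3}$$

*for all nonnegative allocations that complete every job $i$ by $D_i$, whatever budget they use.*

*Proof.* Put $D_0=0$ and $I_k=[D_{k-1},D_k)$. Let $K$ be the set of $y\in\mathbb R^M$ for which there are numbers $\theta_i^k\ge0$, $k\le i$, with

$$y_i\le\sum_{k\le i}|I_k|\,s_i(\theta_i^k)\ \text{ for all } i,\qquad \sum_{i\ge k}\theta_i^k\le b\ \text{ for all } k.$$

The set $K$ is closed, convex and downward closed, and $x\notin K$. Strict separation gives a vector $\mu\ge0$ with

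$$\sum_i\mu_ix_i>\sum_k|I_k|H_k,\qquad H_k=\max\Big\{\sum_{i\ge k}\mu_is_i(\theta_i):\ \theta\ge0,\ \sum_{i\ge k}\theta_i\le b\Big\}. \tag{4}$$

For $z\ge0$, define

$$\phi_i(z)=\sup_{\theta\ge0}\big(\mu_is_i(\theta)-z\theta\big)\in[0,\infty],\qquad G_k(z)=bz+\sum_{i\ge k}\phi_i(z).$$

Each $\phi_i$ is nonincreasing. Since $b>0$, Slater's condition holds, so $H_k=\min_{z\ge0}G_k(z)$ and the minimum is attained.

We claim that minimizers $z_k$ can be chosen with $z_1\ge\dots\ge z_M$. Let $z_k$ minimize $G_k$. For $z\ge z_k$, all terms below are finite, and

$$G_{k+1}(z)=G_k(z)-\phi_k(z)\ge G_k(z_k)-\phi_k(z_k)=G_{k+1}(z_k).$$

Hence $G_{k+1}$ has a minimizer in $[0,z_k]$, which proves the claim.

Set $\lambda(t)=z_k+\eta$ on $I_k$, where $\eta>0$. We have $G_k(z_k+\eta)\le H_k+b\eta$. For small $\eta$, inequality (4) therefore gives

$$\sum_i\mu_ix_i>\sum_k|I_k|G_k(z_k+\eta)=b\int_0^{D_M}\lambda\,dt+\sum_i\int_0^{D_i}\phi_i(\lambda(t))\,dt.$$

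If $\theta_i(\cdot)$ completes job $i$ by $D_i$, then

$$\mu_ix_i\le\int_0^{D_i}\mu_is_i(\theta_i(t))\,dt\le\int_0^{D_i}\big(\phi_i(\lambda(t))+\lambda(t)\theta_i(t)\big)\,dt.$$

Summing over $i$ and comparing the last two displays proves (3). ∎

The proof is standard Lagrangian duality, and it mirrors the water-filling of [1]. For differentiable speedups, every job served by a maximizer in (4) satisfies $\mu_is_i'(\theta_i)=z_k$, which is the form of their Consistent Derivative Ratio Rule. We need the further fact that the price cannot rise when a job leaves.

## 4 Pace Stack Algorithm

To contradict (3), we must finish all jobs cheaply under a falling price. We cut time into slots of equal total price, so later slots are at least as long as earlier ones. By (1), letting *every* job with $d_i\le1/v$ use pace $v$ for one slot costs no more than using the budget $B$ for one slot. This remains true if different jobs use different slots. It therefore suffices to find a short list of paces from which every job can assemble a complete run.

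### 4.1 Pace Selection Problem Statement

Let $0=t_0<t_1<\dots<t_N$. Slot $j$ is $[t_{j-1},t_j)$ and has length $\ell_j$. Assume that

$$\ell_1\le\ell_2\le\dots\le\ell_N.$$

Fix $\rho>1$ and $m\in\{1,\dots,N\}$.

A finite multiset $V$ of positive paces *serves* the index $j$ if some of its members can be assigned to distinct slots among $1,\dots,j$ so that:

- each member is used at most once;
- each pace used is at most $\rho/t_j$;
- the sum of pace times slot length is at least 1.

The problem is to find a small $V$ that serves every $j\in\{m,\dots,N\}$. The assignment may depend on $j$.

### 4.2 Algorithm to Select the Paces

We keep a pointer $j$ and a stack $(v_1,\dots,v_n)$, listed from the top. The top entry is placed in slot $j$, the next in slot $j-1$, and so on. With the convention $t_i=\ell_i=0$ for $i\le0$, the resulting progress is

$$P=\sum_{r=1}^n v_r\,\ell_{j+1-r}.$$

> **Algorithm 1: Pace Stack**
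>
> 1. Start with $j=N$ and an empty stack.
> 2. While $j\ge1$: if $j\ge m$ and $P<1$, **push** the pace $\rho/t_j$; otherwise **move** the pointer to $j-1$.
> 3. Return the multiset $V$ of stack entries.

**Theorem 4.** *Let $\varepsilon=\max_{m\le j\le N}\ell_j/t_j$. Algorithm 1 terminates, its output serves every $j\in\{m,\dots,N\}$, and*

$$|V|\le\frac{1+\rho\varepsilon}{\rho-1}\,N.$$

*Proof.* After $j$ pushes at position $j$, we would have $P=\rho>1$. So the algorithm terminates.

When the pointer leaves a position $j\ge m$, we have $P\ge1$. Every entry then on the stack was pushed at a position $j'\ge j$, so it is at most $\rho/t_j$. Entries are never removed. Hence $V$ serves $j$.

To bound $|V|$, consider the potential

$$\Phi=\sum_{r=1}^n v_r\,t_{j+1-r}.$$

*A move* shifts every entry one slot to the left. This decreases $\Phi$ by exactly $P$. It does not increase $P$, because the slot lengths are nondecreasing.

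*A push* shifts the old entries in the same way, and then places $\rho/t_j$ in slot $j$. It occurs only when $P<1$, so it changes $\Phi$ by $\rho-P>\rho-1$. The new progress is at most $P+\rho\ell_j/t_j<1+\rho\varepsilon$.

Thus $P\le1+\rho\varepsilon$ throughout. The potential is zero at the start, when the stack is empty, and at the end, when $j=0$. There are $|V|$ pushes and $N$ moves, so

$$0\ge(\rho-1)|V|-(1+\rho\varepsilon)N.\qquad∎$$

For $\rho=2$ and short slots, the bound is about one pace per slot. This is exactly what the budget $B$ can pay for.

## 5 Universal Schedules

### 5.1 The Prefix Theorem

**Theorem 5 (Prefix Theorem).** *Let the jobs have arbitrary speedup functions as in Section 2. Let $d_1\le\dots\le d_M$ be prefix-feasible with budget $B$. For every $\kappa>0$, there is a schedule with budget $\kappa B$ such that*

$$T_i\le\rho\,d_i\quad\text{for all } i,\qquad\text{where }\rho=1+\frac1\kappa.$$

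*Its allocations can be taken constant on each interval $[\rho d_{k-1},\rho d_k)$, where $d_0=0$.*

*Proof.* Fix $\delta>0$. We first show that the deadlines $D_i=\rho d_i+\delta$ can be met with budget $b=(1+\delta)\kappa B$. Suppose they cannot. Take $\lambda$ from Theorem 3, and put $\Lambda=\int_0^{D_M}\lambda\,dt$.

Cut $[0,D_M)$ into $N$ slots, on each of which $\lambda$ has integral $\Lambda/N$. Since $\lambda$ is nonincreasing, the slot lengths are nondecreasing. Since $\lambda$ is bounded away from zero, we can choose $N$ so large that

$$\ell_N\le\delta\min\{1,d_1\}.$$

Let $j(i)$ be the least index with $t_{j(i)}\ge\rho d_i$. Then $t_{j(i)}\le D_i$. Apply Theorem 4 with $m=j(1)$. Here $\rho\varepsilon\le\ell_N/d_1\le\delta$, so

$$|V|\le(1+\delta)\kappa N.$$

For each job $i$, take an assignment by which $V$ serves $j(i)$. In a slot that is assigned the pace $v$, allocate $R_i(v)$ to job $i$. In all other slots, allocate nothing to it. Every pace used satisfies $v\le\rho/t_{j(i)}\le1/d_i$, so these allocations are finite by (1). They complete job $i$ by $t_{j(i)}\le D_i$.

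Each job uses each member of $V$ at most once. By (1),

$$\sum_i\int_0^{D_i}\lambda\theta_i\,dt\le\frac\Lambda N\sum_{v\in V}\ \sum_{i:\,d_i\le1/v}R_i(v)\le\frac\Lambda N\,|V|\,B\le b\Lambda.$$

This contradicts (3), so the required schedule exists for every $\delta>0$.

By averaging, we may take it to have constant allocations $\theta_i^k$ on each $[D_{k-1},D_k)$. These finitely many numbers remain bounded as $\delta\to0$. Pass to a convergent subsequence. By continuity, the limit satisfies

$$\sum_{i\ge k}\theta_i^k\le\kappa B\ \text{ for all } k,\qquad\sum_{k\le i}\rho(d_k-d_{k-1})\,s_i(\theta_i^k)\ge x_i\ \text{ for all } i.$$

This is the claimed schedule. ∎

For example, list the jobs in any priority order, and let $d_k$ be the optimal makespan of the first $k$. With $\kappa=1$, every job finishes within twice the time needed for itself and the jobs ranked above it.

Taking $d_k=\tau_k$ answers the question of the introduction.

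**Corollary 6.** *Under any common concave speedup function, every instance has a 2-universal schedule. This schedule is within a factor 2 of optimal for all the objectives in Proposition 2 simultaneously.*

Varying $\kappa$ gives better constants for speedups that are flatter or steeper than the square root, with no extra budget. For $0<p<1$, define

$$C(p)=p^{-p}(1-p)^{-(1-p)}.$$

We have $C(p)\le2$, with equality only at $p=1/2$.

**Corollary 7.** *Let the common speedup function $s$ satisfy one of the following on $(0,B]$:*

- *$s(\theta)/\theta^p$ is nonincreasing, where $0<p\le1/2$;*
- *$s(\theta)/\theta^p$ is nondecreasing, where $1/2\le p<1$.*

*Then every instance has a $C(p)$-universal schedule.*

*Proof.* Take $s$ to be constant beyond $B$. Apply Theorem 5 with $d=\tau$ and $\kappa=(1-p)/p$, so that $\rho=1/(1-p)$. We may assume that no single allocation exceeds $B$.

Divide all allocations by $\kappa$, which gives budget $B$. In both cases, $s(\theta/\kappa)\ge\kappa^{-p}s(\theta)$ for every allocation $\theta$ that was used. Rescaling time by $\kappa^p$ therefore delivers at least the original service. The resulting factor is $\kappa^p/(1-p)=C(p)$. ∎

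### 5.2 Main Algorithm

The Pace Stack is needed only for the existence proof. The schedule itself can be found by linear programming. Fix an accuracy $\epsilon\in(0,1)$.

> **Algorithm 2: Universal Schedule**
>
> 1. Put $n=\lceil M/\epsilon\rceil$. Let $\hat s$ interpolate $s$ linearly between the points $0,B/n,\dots,B$.
> 2. Compute $\hat\tau_1,\dots,\hat\tau_M$ from (2), with $\hat s$ in place of $s$. Put $\hat\tau_0=0$.
> 3. Maximize $\alpha$ over $\theta_i^k\ge0$, subject to $\sum_{i\ge k}\theta_i^k\le B$ for all $k$ and $\sum_{k\le i}(\hat\tau_k-\hat\tau_{k-1})\,\hat s(\theta_i^k)\ge\alpha x_i$ for all $i$.
> 4. During $[\hat\tau_{k-1}/\alpha,\hat\tau_k/\alpha)$, allocate $\theta_i^k$ to each unfinished job $i\ge k$.

**Proposition 8.** *Under a common speedup function, Algorithm 2 returns a $\frac{2}{1-\epsilon}$-universal schedule. It evaluates $s$ at $n$ points and solves $M+1$ linear programs, each with a number of variables and constraints polynomial in $M$ and $1/\epsilon$.*

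*Proof.* On $[0,B]$, the function $\hat s$ is the minimum of $n$ affine functions. So Steps 2 and 3 are linear programs.

Take a maximizer in (2), multiply it by $1-\epsilon$, and round each coordinate up to a multiple of $B/n$. The total is at most $(1-\epsilon)B+MB/n\le B$. By concavity, each job keeps at least a fraction $1-\epsilon$ of its service rate. Since $\hat s=s$ on the grid, we get $\hat\tau_k\le\tau_k/(1-\epsilon)$.

Theorem 5, applied to $\hat s$ with $\kappa=1$, gives $\alpha\ge1/2$. Since $s\ge\hat s$, job $k$ finishes by $\hat\tau_k/\alpha\le2\tau_k/(1-\epsilon)$. ∎

## 6 Tightness Results

In this section, $s(\theta)=\theta^p$ with $0<p<1$, and $q=1/(1-p)$. Multiplying the budget by $\kappa$ is then the same as multiplying all speeds by $\kappa^p$. We may therefore take $B=1$.

### 6.1 Preliminary Results

We need the optimal-cost formula of heSRPT [2, Theorem 6] in the form of a lower bound for an arbitrary completion order. Fixed-order bounds of this kind also appear in [4]. We include the short proof.

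**Proposition 9.** *Consider a schedule whose $k$-th completed job has size $y_k$. For any $w_1,\dots,w_M\ge0$, put $W_k=\sum_{j\ge k}w_j$ and $\beta_k=(W_k^q-W_{k+1}^q)^{1/q}$. Then*

$$\sum_k w_kT_{(k)}\ge\sum_k\beta_ky_k.$$

*Proof.* Number the jobs in order of completion, and put $T_{(0)}=0$. On $[T_{(k-1)},T_{(k)})$, Hölder's inequality gives

$$\sum_{j\ge k}\beta_j\theta_j(t)^p\le\Big(\sum_{j\ge k}\beta_j^q\Big)^{1/q}=W_k.$$

Integrate over this interval and sum over $k$. ∎

Apply this to $M$ unit jobs with the decreasing weights $w_k^\circ=k^{-p}-(k+1)^{-p}$. They satisfy

$$p(k+1)^{-p-1}\le w_k^\circ\le pk^{-p-1}.$$

Fix $\eta\in(0,1)$. If $k+1\le\eta M$, then $W_{k+1}\ge(1-\eta^p)(k+1)^{-p}$, and hence

$$\beta_k\ge\big(qW_{k+1}^{q-1}w_k^\circ\big)^{1/q}\ge\frac{(pq)^{1-p}(1-\eta^p)^p}{k+1}.$$

Sum over these $k$, let $M\to\infty$, and then let $\eta\to0$. Uniformly over all schedules,

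$$\sum_k w_k^\circ T_{(k)}\ge\big((pq)^{1-p}-o(1)\big)\ln M. \tag{5}$$

The upper estimate for $w_k^\circ$ gives

$$\sum_k w_k^\circ k^p\le p(1+\ln M). \tag{6}$$

### 6.2 Tightness of the Prefix Theorem

**Theorem 10.** *Fix $p\in(0,1)$ and $\kappa>0$. For $M$ unit jobs with $s(\theta)=\theta^p$, every schedule with budget $\kappa B$ satisfies*

$$\max_k\frac{T_{(k)}}{\tau_k}\ge\kappa^{-p}C(p)-o(1)\qquad(M\to\infty),$$

*where $\tau_k$ is computed with budget $B$. Consequently, none of the constants in Theorem 5 and Corollaries 6 and 7 can be reduced.*

*Proof.* By (2), $\tau_k=k^p$. For $\kappa=1$, divide (5) by (6) and use $(pq)^{1-p}/p=C(p)$. Rescaling time gives the bound for general $\kappa$.

For $p=1/(1+\kappa)$, we have $\kappa^{-p}C(p)=1+1/\kappa$, so Theorem 5 is tight. The corollaries correspond to $\kappa=1$, with $p=1/2$ for Corollary 6. ∎

Since (5) is linear in the sorted completion times, the bound also holds for their expectations under a randomized schedule.

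The factor 2 does not depend on having $s'(0)=\infty$. For $z>0$, the speedup $\sqrt{\theta+z}-\sqrt z$ has finite slope at zero and is regular in the sense of [1]. It is at most $\sqrt\theta$, and its values $\tau_k$ tend to $\sqrt k$ as $z\to0$. So 2 is also the optimal constant over this family.

The number $C(p)$ is the constant $r^{1/r}q^{1/q}$, with $r=1/p$, in Muckenhoupt's weighted Hardy inequality [12]. The test sequence above is of the kind used for such inequalities.

### 6.3 Special Case: Weighted Sums under $s(\theta)=\theta^p$

The lower bound in Theorem 10 uses percentiles as objectives. If only the weighted sums of [1, 2] matter, power laws allow a smaller factor. Let $J^*(w)$ be the minimum of $\sum_iw_iT_i$.

**Theorem 11.** *Let all jobs have the speedup $s(\theta)=\theta^p$, where $0<p<1$. Every instance has a schedule such that*

$$\sum_iw_iT_i\le p^{-p}J^*(w)\qquad\text{for all agreeable } w.$$

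*No smaller constant works for all instances.*

*Proof.* Put $a_0=x_0=0$, and for $k\ge1$ define

$$a_k=\big(k^q-(k-1)^q\big)^{1/q},\qquad\Delta_k=x_k-x_{k-1},\qquad L_k=\sum_{i\le k}\Delta_i\,a_{k-i+1}.$$

The sequence $a_k$ is increasing, and $\Delta_k\ge0$.

*Step 1: $J^*(w)\ge\sum_kw_kL_k$.* Apply Proposition 9 with weight 1 on the first $k$ completions and weight 0 on the rest. By rearrangement, every schedule satisfies

$$\sum_{j\le k}T_{(j)}\ge\sum_{j\le k}a_{k-j+1}y_j\ge\sum_{j\le k}a_{k-j+1}x_j=\sum_{j\le k}L_j.$$

Multiply by $w_k-w_{k+1}\ge0$, where $w_{M+1}=0$, and sum over $k$. Since $\sum_kw_kT_k\ge\sum_kw_kT_{(k)}$, the claim follows.

*Step 2: a schedule for unit jobs.* We use fixed proportions, as in the power-law schedules of [2, 13]. Let $\gamma=(1-p)/p$. Until it finishes, job $k$ takes the fraction $1/(\gamma k+1)$ of the resource left by the jobs $1,\dots,k-1$.

Let $U_k$ be its completion time, and let $u_k(t)$ be the resource left by the jobs $1,\dots,k$. Put $U_0=0$ and $u_0=1$. We show by induction that the $U_k$ increase and that

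$$\int_0^{U_k}u_k^p\,dt=(\gamma k)^p.$$

Job $k$ finishes when $\int_0^tu_{k-1}^p$ reaches $(\gamma k+1)^p$. At time $U_{k-1}$, this integral equals $(\gamma(k-1))^p$, and afterwards $u_{k-1}=1$. Therefore

$$U_k-U_{k-1}=(\gamma k+1)^p-(\gamma(k-1))^p=p^{-p}\,h\Big(\frac{k-1}q\Big), \tag{7}$$

where $h(\xi)=(1+\xi)^p-\xi^p$. Before $U_k$, we have $u_k=\frac{\gamma k}{\gamma k+1}u_{k-1}$. This completes the induction.

*Step 3: $U_k\le p^{-p}a_k$.* For $y\ge1$, let $a(y)=(y^q-(y-1)^q)^{1/q}$ and $\xi=(y-1)^q/a(y)^q$. Since $pq=q-1$,

$$a'(y)=\frac{y^{q-1}-(y-1)^{q-1}}{a(y)^{q-1}}=h(\xi).$$

Convexity gives $a(y)^q\ge q(y-1)^{q-1}$, so $\xi\le(y-1)/q$. The function $h$ is decreasing. Integrating over $[k-1,k]$ gives

$$a_k-a_{k-1}\ge h\Big(\frac{k-1}q\Big)\qquad(k\ge2).$$

For $k=1$, both sides equal 1. Summing (7) now proves the claim.

*Step 4: general sizes.* Split the work into layers. Layer $i$ contains $\Delta_i$ units of each of the jobs $i,\dots,M$. Schedule each layer separately by Step 2, with time scaled by $\Delta_i$. Layer $i$ then has phases $k=i,\dots,M$, where phase $k$ ends when job $k$ finishes its part of that layer.

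Run the phases of all layers one after another, in nondecreasing order of $k$. Once all phases with index at most $k$ have run, job $k$ has received $\sum_{i\le k}\Delta_i=x_k$. Hence

$$T_k\le\sum_{i\le k}\Delta_iU_{k-i+1}\le p^{-p}L_k.$$

Together with Step 1, this proves the upper bound.

*Step 5: tightness.* Suppose a schedule for $M$ unit jobs is within a factor $\rho$ of optimal for all agreeable weights. By [2, Theorem 6], the minimum total completion time of $k$ unit jobs is $a_1+\dots+a_k$. Taking weight 1 on the first $k$ jobs and weight 0 on the rest gives

$$\sum_{j\le k}T_{(j)}\le\rho\sum_{j\le k}a_j\qquad\text{for all } k.$$

Sum these inequalities as in Step 1, using the weights $w^\circ$. Since $a_k\le q^{1-p}k^p$, inequality (6) gives

$$\sum_kw_k^\circ T_{(k)}\le\rho\sum_kw_k^\circ a_k\le\rho\,p\,q^{1-p}(1+\ln M).$$

Comparison with (5) yields $\rho\ge p^{-p}-o(1)$. ∎

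The factor $p^{-p}$ is largest at $p=1/e$, where it equals $e^{1/e}\approx1.445$. For the two power laws in the experiments of [1], the exact worst-case factors are as follows.

| Exponent $p$ | All objectives of Proposition 2 | Agreeable weighted sums only |
|---|---|---|
| $0.5$ | $2$ | $\sqrt2\approx1.414$ |
| $0.8$ | $\approx1.649$ | $\approx1.195$ |

## 7 Discussion: Beyond a Single Resource

### 7.1 General Rate Regions

A more general model requires only that the vector of service rates lie in a compact, convex, downward closed set $\mathcal P\subset\mathbb R^M_{\ge0}$. Definition 1 still applies, but the constant changes.

**Proposition 12.** *For every such $\mathcal P$, prefix-feasible deadlines can be met up to a factor $e$. No smaller constant suffices, even when $\mathcal P$ is a polymatroid.*

*Proof.* At time $t$, run every unfinished job with $d_i\le t$ at pace $1/t$. This rate vector lies in $\mathcal P$, by averaging the schedule of the corresponding prefix and using downward closure. Job $i$ finishes at time $ed_i$, since $\int_{d_i}^{ed_i}dt/t=1$. This is the continuous form of geometric batching.

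For the lower bound, consider the polymatroid

$$\mathcal P=\Big\{y\ge0:\ \sum_{i\ge j}y_i\le\frac1j\ \text{ for } j=1,\dots,M\Big\}.$$

Take $x_i=e\ln(1+1/i)$ and $d_i=i+1$. The constant rates $x_i/(k+1)$, $i\le k$, finish prefix $k$ at time $d_k$. They are feasible because $e\ln u\le u$ implies

$$\sum_{i=j}^k\frac{x_i}{k+1}=\frac{e}{k+1}\ln\frac{k+1}j\le\frac1j.$$

Now suppose that $T_i\le\rho d_i$ for all $i$. The total service rate is at most 1 on $[0,\rho)$. On $[\rho j,\rho(j+1))$, only jobs $i\ge j$ remain, so their total rate is at most $1/j$. Thus

$$e\ln(M+1)=\sum_ix_i\le\rho(2+\ln M).$$

Letting $M\to\infty$ gives $\rho\ge e$. ∎

Polymatroids and concave speedups have the same nonclairvoyant guarantee in [4]. Theorem 5 and Proposition 12 show that they behave differently when all prefixes must be served at once.

### 7.2 Remaining Questions

For agreeable weighted sums alone, the worst-case factor over all common concave speedups lies in $[e^{1/e},2]$, by Theorem 11 and Corollary 6. We have not determined it.

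For job-dependent speedups, Theorem 5 applies to any fixed priority order. It does not by itself control every percentile, because the sets of $k$ jobs that can be finished fastest need not be nested as $k$ grows. We leave the optimal constant for that problem open.

## 8 Conclusion

For a batch of jobs with a common concave speedup function, the simultaneous optimality of SRPT survives up to a factor of exactly 2 in the worst case. One schedule achieves this factor for all percentiles, all $\ell_r$ norms and all agreeable weighted sums, and linear programming approximates it to any accuracy. The underlying deadline theorem allows job-dependent speedups and gives the exact tradeoff $1+1/\kappa$ between resource and delay. At every point of this tradeoff, a power law is a worst case.
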